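# Horizon-Sized Endpoint Pools for Minimax-Optimal Flow Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow critic represents a return distribution as a transport from Gaussian noise and learns it from Bellman endpoints sampled from an earlier copy of itself. Posterior averaging over a pool of $K$ endpoints is known to lower the variance of each training label. However, its effect on sample complexity has been unknown, as has whether any flow critic reaches the minimax rate. We answer both questions for tabular policy evaluation with effective horizon $H=1/(1-\gamma)$. A flow critic fitted by least squares to one posterior-averaged label per transition, and sampled by Euler steps, reaches Wasserstein error $\varepsilon\le1$ with

$$\widetilde O\Big(\frac{H^3}{\varepsilon^2}+\frac{H^4}{K\varepsilon^2}\Big)$$

transitions per state–action pair. The return laws are arbitrary, and no Lipschitz, realizability, or optimization assumption is made. We prove a matching lower bound for all learners that bootstrap from $K$ sampled endpoints through a nearly unbiased fitting step, even if they see the whole pool. In this class, single-endpoint supervision loses a full factor of the horizon, and the minimax rate is attainable exactly when $K$ reaches $H$, up to logarithms. The main tool is an exact formula for the distribution function of a learned flow. It shows that $N$ posterior-averaged labels are worth $NK$ independent samples for $K\le N$, again up to logarithms.

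## 1 Introduction

Distributional reinforcement learning (RL) estimates the law of the return instead of its mean (Bellemare et al., 2017). For categorical critics, its statistical cost is understood. With effective horizon $H$, about $H^3/\varepsilon^2$ transitions per state suffice for Wasserstein error $\varepsilon$ (Rowland et al., 2024; Peng et al., 2024), and this many are needed even for the mean (Azar et al., 2013). These algorithms copy the entire successor distribution into each target.

Flow critics offer no such direct access, since their return law is defined by an ordinary differential equation. Endpoint matching draws one return from the target flow and regresses on the direction toward it (Dong et al., 2026). Other objectives query the successor velocity field (Xu et al., 2026a,b; Zheng et al., 2026). Li et al. (2026) introduced Posterior-Averaged Bellman Flow Matching (PA-BFM), which draws $K$ endpoints and averages their directions under the bridge posterior. It adapts the stable targets of generative modeling (Xu et al., 2023; Yang et al., 2026; Stoica et al., 2026). Its label is unbiased, with variance of order $1/K$ at a fixed bridge point.

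These results leave open how much data a flow critic needs and how large its pool should be. The contraction theorems of Xu et al. (2026b) and Zheng et al. (2026) concern population operators. The error bound of Li et al. assumes a Polyak–Łojasiewicz inequality and grows exponentially with the Lipschitz constant of the field, although no uniformly Lipschitz field transports a Gaussian to a bounded return law. Statistical analyses of flow matching treat a single fit under regularity assumptions (Gao et al., 2024; Kunkel and Trabs, 2025; Huang et al., 2026). Moreover, even a root-$N$ error per fit gives only $H^5/\varepsilon^2$ when propagated by the usual contraction argument.

Our starting point is that the two sources of label noise accumulate differently. Noise from the environment transition obeys a Bellman identity, so its discounted total is bounded independently of $H$. Noise from sampling the successor critic is paid in full at every backup. The second source is therefore up to $H$ times larger, and it is the one that the pool removes.

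Turning this observation into a guarantee requires control of the law generated by a fitted velocity field. Its fluctuation must scale with the label variance, and its bias must be much smaller than its fluctuation. We obtain both by following the rank of a trajectory under the true bridge law. Errors in rank add across noise levels, which avoids the exponential Grönwall factor. Our main contributions are:

- **A one-step theorem for arbitrary laws.** With $\widetilde O(N)$ labels of time-integrated variance $V$, the generated law has error $\widetilde O(\sqrt{V/N}+1/N)$ and bias $\widetilde O(1/N)$. Discrete and singular laws are included.

- **Minimax-optimal flow critics.** Iterating this fit uses $\widetilde O(H^3(1+H/K)/\varepsilon^2)$ transitions per state–action pair. To our knowledge, this is the first minimax-optimal guarantee for a flow critic.

- **Necessity of the pool.** No endpoint learner with a nearly unbiased fitting step does better, whatever its loss, batch sizes, or step sizes. The lower bound already holds for the critic's estimate of the mean.

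## 2 Preliminaries

We fix the evaluation problem, rewrite flow matching in terms of the noise level, and recall the posterior-averaged label.

### 2.1 MDPs and Return Laws

Consider a finite Markov decision process (MDP) with a fixed policy $\pi$, discount $\gamma$, and rewards in $[0,1]$. Put $H=1/(1-\gamma)$. We divide all rewards by $H$, so that returns lie in $[0,1]$. **Error $\varepsilon$ in the original units is error $\varepsilon/H$ below.**

At each pair $c=(s,a)$ the learner can draw independent transitions $\tau=(r,s',d)$, where $d=1$ indicates termination. A critic $\eta$ assigns a law $\eta(c)$ on $[0,1]$ to every pair. A Bellman endpoint is

$$Y=r+\gamma(1-d)Z,\qquad A'\sim\pi(\cdot\mid s'),\quad Z\sim\eta(s',A').$$

Its law given $\tau$ is $\mu_\tau$, and its unconditional law is $(\mathcal T\eta)(c)$. The fixed point of $\mathcal T$ is the return law $\eta^\pi$. Define the substochastic matrix $P(c,c')=\Pr(d=0,\,(s',A')=c'\mid c)$.

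For a signed measure $\lambda$ of total mass zero on $[0,1]$, the Cramér norm is given by $\|\lambda\|^2=\int_0^1\lambda([0,y])^2dy$. It satisfies $W_1(\mu,\mu')\le\|\mu-\mu'\|$. The operator $\mathcal T$ extends linearly to signed measures. Scaling and Jensen's inequality give, as in Rowland et al. (2018),

$$\|(\mathcal T\lambda)(c)\|^2\le\gamma\sum_{c'}P(c,c')\,\|\lambda(c')\|^2. \tag{1}$$

### 2.2 Flow Matching in Noise Coordinates

Let $Y\sim\mu$ and $G\sim\mathcal N(0,1)$ be independent. Flow matching regresses $Y-G$ on the bridge $X_t=(1-t)G+tY$ (Lipman et al., 2023). We use the standard change of variables

$$\sigma=\frac{1-t}{t},\qquad W=\frac{X_t}{t}=Y+\sigma G,\qquad e_\mu(w,\sigma)=\mathbb E[G\mid W=w].$$

The population velocity is $v^\star=w-(1+\sigma)e_\mu$, and the flow becomes $dw/d\sigma=e_\mu(w,\sigma)$. An Euler step in $\sigma$ coincides with the Euler step in $t$ between the corresponding times.

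Since $|dt|=d\sigma/(1+\sigma)^2$, the minimum value of the flow-matching loss is

$$\mathcal B(\mu)=\int_0^\infty\mathbb E\big(G-e_\mu(W,\sigma)\big)^2d\sigma. \tag{2}$$

We call it the Bayes risk of $\mu$.

### 2.3 Endpoint Pools and Posterior-Averaged Labels

A *pool* is a random probability measure $\nu$ on $[0,1]$, with mean measure $\mu=\mathbb E\nu$. At noise level $\sigma$, draw an anchor $Y\sim\nu$ and record

$$W=Y+\sigma G,\qquad U=e_\nu(W,\sigma). \tag{3}$$

In PA-BFM, $\nu$ is the empirical law of $K$ independent draws from $\mu_\tau$ for one random transition $\tau$. Then $\mu=(\mathcal T\eta)(c)$, and $\widehat u_K=W-(1+\sigma)U$ is exactly the label of Li et al. (2026). The case $K=1$ is single-endpoint matching.

As they observe, $U=\mathbb E[G\mid\nu,W]$, and hence $\mathbb E[U\mid W]=e_\mu(W,\sigma)$. The time-integrated label variance is

$$V=\int_0^1\mathbb E(\widehat u_K-v^\star)^2dt=\int_0^\infty\mathbb E\big(U-e_\mu(W,\sigma)\big)^2d\sigma. \tag{4}$$

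## 3 Method

We first identify the noise that a pool removes. We then define the critic and state the upper and lower bounds. All proofs are in Appendix B.

### 3.1 Bellman Decomposition of the Label Variance

Write $V_K(c;\eta)$ for the variance (4) at pair $c$ when the endpoints are drawn from the critic $\eta$. Set $\omega_K=(3+\log(1+K))/K$.

**Proposition 1 (Label variance).** *For every critic $\eta$,*

$$V_K(c;\eta)\le\mathcal B\big((\mathcal T\eta)(c)\big)-\gamma\sum_{c'}P(c,c')\,\mathcal B(\eta(c'))+\omega_K. \tag{5}$$

*In particular, if $\rho$ is a stationary distribution of $P$, then*

$$\mathbb E_{c\sim\rho}V_K(c;\eta^\pi)\le\frac1H\,\mathbb E_{c\sim\rho}V_1(c;\eta^\pi)+\omega_K. \tag{6}$$

Thus at most a fraction $1/H$ of the single-endpoint label variance comes from the environment. The rest comes from sampling the policy and the critic.

The first two terms of (5) telescope along the Bellman recursion. The Bayes risk plays the part that return variance plays for scalar values (Sobel, 1982; Azar et al., 2013) and that Cramér variation plays for categorical critics (Rowland et al., 2024).

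### 3.2 Windowed Posterior-Averaged Regression

We minimize the squared label error over polynomials on small windows. The fit has one parameter, an integer $N\ge N_0$, where $N_0$ is a sufficiently large absolute constant. Put

$$\ell=\lceil\log N\rceil,\qquad D=2\ell,\qquad\kappa=\ell^{-5},\qquad\sigma_k=N^{-2}(1+\kappa)^k,\qquad h_k=\sigma_k/\ell.$$

Let $M$ be the first index with $\sigma_M\ge N$, so that $M\le4\ell^6$. For $0\le k<M$, call $S_k=[\sigma_k,\sigma_{k+1}]$ the $k$th band.

**Algorithm 1: One fit.**

1. *Labels.* For each band, draw $N$ independent triples $(\sigma,W,U)$ from (3), with $\sigma$ uniform on $S_k$. Every triple uses a fresh pool.
2. *Regression.* On each window $Q_{k,i}=[(i-1)h_k,(i+1)h_k]\times S_k$, $i\in\mathbb Z$, fit $U$ by least squares with a polynomial $q_{k,i}(w,\sigma)$ of degree at most $D$ in each variable. Reset $q_{k,i}$ to zero if the minimizer is not unique or if $\sup_{Q_{k,i}}|q_{k,i}|>\ell$.
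3. *Field.* On band $k$, set $\widehat e_k(w,\sigma)=\sum_i(1-|w/h_k-i|)_+\,q_{k,i}(w,\sigma)$.
4. *Sampler.* Start from $w=\sigma_MG$. Integrate $dw/d\sigma=\widehat e_k(w,\sigma)$ down to $\sigma_0$, with $N$ equal Euler steps per band. Clip the result to $[0,1]$, and call its law $\widehat\mu$.

The regression sees one scalar label per pool and never sees the endpoints themselves. Throughout, $C$ and $c_0$ denote positive absolute constants.

**Theorem 1 (One-step error and bias).** *For every pool $\nu$ on $[0,1]$ with mean $\mu$ and label variance $V$,*

$$\mathbb E\|\widehat\mu-\mu\|^2\le C\ell^C\Big(\frac VN+\frac1{N^2}\Big),\qquad\|\mathbb E\widehat\mu-\mu\|\le\frac{C\ell^C}{N}. \tag{7}$$

If the pool consists of $K$ independent draws from $\mu$, then $V\le\omega_K$ by Lemma 1 below. For $K\le N$ the error is then $\widetilde O((NK)^{-1/2})$. This is the rate of the empirical law of all the endpoints, so compressing each pool to one label costs only logarithmic factors.

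### 3.3 Sample Complexity of the Bellman Recursion

Start from any critic $\eta_0$. In round $j=1,\dots,J$, run Algorithm 1 at every pair $c$, with fresh transitions and with endpoints drawn from $\eta_{j-1}$. Let $\eta_j(c)$ be the resulting law. This uses $n=JMN$ transitions per pair.

**Theorem 2 (Upper bound).** *For every finite MDP, policy, pool size $K$, and pair $c$,*

$$\Big(\mathbb E\|\eta_J(c)-\eta^\pi(c)\|^2\Big)^{1/2}\le\gamma^{J/2}+C\ell^C\left(\sqrt{\frac{1+H\omega_K}{N}}+\frac HN\right). \tag{8}$$

*Consequently, for $\varepsilon\in(0,1]$, the root-mean-square $W_1$ error is at most $\varepsilon/H$ at every pair for a choice of $N$ and $J$ with*

$$n\le C\,\frac{H^3}{\varepsilon^2}\Big(1+\frac HK\Big)\log^C\frac{2H}{\varepsilon}. \tag{9}$$

The bound does not depend on the number of states. It includes the errors of approximation, estimation, and numerical integration.

### 3.4 Necessity of the Endpoint Pool

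We now show that the term $H^4/K$ does not come from our choice of regression.

An *endpoint learner* fixes in advance an initial critic $\eta_0$, batch sizes $N_1,\dots,N_J\ge1$, and step sizes $\alpha_1,\dots,\alpha_J\in(0,1]$. In round $j$ it receives $N_j$ fresh transitions at each pair, each with $K$ independent endpoints drawn from $\eta_{j-1}$. A fitting rule turns these data into a law $\widehat\mu_j(c)$ on $[0,1]$. The learner then sets

$$\eta_j=(1-\alpha_j)\eta_{j-1}+\alpha_j\widehat\mu_j.$$

It returns $\eta_J$ after $n=\sum_jN_j$ transitions per pair. The fitting rule may be randomized, may use all the endpoints, and may depend on all earlier rounds.

The learner is *$\beta$-calibrated* if, for every fixed history, its rule satisfies

$$W_1\big(\mathbb E\widehat\mu_j(c),(\mathcal T\eta)(c)\big)\le\beta \tag{10}$$

whichever critic $\eta$ supplies the endpoints. This expresses that the rule learns its target from the samples.

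The natural level is $\beta=\varepsilon/H^2$. To reach error $\varepsilon/H$, the usual contraction argument asks the whole one-step error to be this small, whereas (10) asks it only of the bias. The empirical law of the endpoints is $0$-calibrated. By Theorem 1, Algorithm 1 is $\widetilde O(1/N)$-calibrated.

The hard instance is a version of the Solitaire Dice process used by Li et al. (2026). It has one state and one action. For a parameter $\theta\in[1,2]$, it terminates without reward with probability $\theta/H$. Otherwise it pays the maximal reward and continues.

**Theorem 3 (Lower bound).** *Let $H\ge1000$, $\varepsilon\in(0,1]$, and $K\ge1$. Suppose that an $(\varepsilon/H^2)$-calibrated endpoint learner satisfies, for every $\theta\in[1,2]$,*

$$\mathbb EW_1(\eta_J,\eta^\pi)\le10^{-3},\qquad\mathbb E\big(\operatorname{mean}\eta_J-\operatorname{mean}\eta^\pi\big)^2\le(\varepsilon/H)^2.$$

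*Then $n\ge c_0H^3\varepsilon^{-2}(1+H/K)$.*

Root-mean-square $W_1$ error $\varepsilon/H$ implies both hypotheses. The two bounds therefore match.

**Corollary 1 (Sample complexity with $K$ endpoints).** *For $H\ge1000$ and $\varepsilon\in(0,1]$, let $n^\star$ be the least $n$ with which an $(\varepsilon/H^2)$-calibrated endpoint learner attains root-mean-square $W_1$ error $\varepsilon/H$ at every pair of every finite MDP. Then*

$$n^\star=\widetilde\Theta\Big(\frac{H^3}{\varepsilon^2}+\frac{H^4}{K\varepsilon^2}\Big),$$

*and the posterior-averaged flow critic of Section 3.3 attains this rate.*

Up to logarithms, the required number of transitions falls in proportion to $K$ until $K$ reaches $H$. It then equals the minimax rate over all algorithms. At the other extreme, a calibrated single-endpoint critic that gets the return law even roughly right needs $H$ times more transitions for its action values than an optimal scalar estimator.

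### 3.5 Scope

The results concern a fixed policy and a separate fit at each pair. Our critic uses the PA-BFM label and a squared loss, but it differs from the neural implementation. It uses local polynomials, noise levels spread evenly on a logarithmic scale, and polynomially many Euler steps. We have not optimized the constants or the powers of the logarithm.

Each transition supplies one label in our model. If transitions are replayed from a dataset, Theorem 2 applies to the empirical MDP, and $n$ counts labels instead of distinct transitions.

Theorem 3 concerns independent endpoints and a learner that returns the critic it bootstraps from. It does not cover a Monte Carlo average over a long history of individually inaccurate critics. Nor does it cover methods that read the successor's parameters or velocity field in place of samples, since these need not satisfy (10).

## 4 Conclusion

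Posterior averaging improves the sample complexity of a flow critic by a factor of $\min\{K,H\}$, up to logarithms. With a pool of the size of the horizon, least-squares flow matching learns arbitrary bounded return laws at the minimax rate. No calibrated endpoint learner reaches that rate with a substantially smaller pool. Whether objectives that bootstrap the velocity field attain the same rate remains open.

## Appendix A: Preliminaries

### A.1 Notation

We write $A\lesssim B$, or $A=\widetilde O(B)$, when $|A|\le C\ell^CB$. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and put $\varphi_\sigma(x)=\varphi(x/\sigma)/\sigma$.

For $Y\sim\mu$, let $p_\sigma=p^\mu_\sigma$ and $F_\sigma$ be the density and distribution function of $Y+\sigma G$. Abbreviate $e=e_\mu$, and define the local mass

$$m(w,\sigma)=\sigma p_\sigma(w)=\int\varphi\Big(\frac{w-y}{\sigma}\Big)\mu(dy)\le1.$$

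Differentiation under the integral gives

$$\partial_\sigma F_\sigma=-p_\sigma e,\qquad\partial_wp_\sigma=-p_\sigma e/\sigma. \tag{11}$$

Let $\zeta=U-e(W,\sigma)$ be the label noise. Since $\exp(z^2/4)\varphi(z)\le1$, we have $\mathbb E[\exp(G^2/4)\mid W,\sigma]\le1/m(W,\sigma)$. Jensen's inequality then yields

$$e(W,\sigma)^2+\mathbb E[\zeta^2\mid W,\sigma]\le\mathbb E[G^2\mid W,\sigma]\le4\log\frac1{m(W,\sigma)}. \tag{12}$$

### A.2 Standard Tools

- **Markov's polynomial inequality.** On an interval of length $a$, a polynomial of degree at most $D$ satisfies $\sup|q'|\le2D^2a^{-1}\sup|q|$.
- **Legendre bound.** On a rectangle, a polynomial of degree at most $D$ in each of two variables has $\sup q^2$ at most $(D+1)^4$ times the average of $q^2$. This follows by expansion in Legendre polynomials.
- **Matrix Chernoff bound** (Tropp, 2012). Let $\psi_1,\dots,\psi_N\in\mathbb R^b$ be i.i.d., with $\mathbb E\psi_i\psi_i^\top=I$ and $|\psi_i|^2\le\Lambda$. Then $N^{-1}\sum_i\psi_i\psi_i^\top\succeq I/2$ except with probability at most $b\exp(-N/(8\Lambda))$.
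- **De Bruijn's identity** (see Guo et al., 2005). The differential entropy of $p^\mu_\sigma$ has derivative $\sigma^{-1}\mathbb Ee_\mu(W,\sigma)^2$ in $\sigma$.
- **Chapman–Robbins inequality** (Chapman and Robbins, 1951). For laws $\mathbb P'\ll\mathbb P$ and a bounded statistic $f$, $(\mathbb E'f-\mathbb Ef)^2\le\chi^2(\mathbb P'\|\mathbb P)\operatorname{Var}_{\mathbb P}f$.

## Appendix B: Theoretical Analysis

### B.1 The Bayes Risk of Flow Matching

**Lemma 1.** *For laws on $[0,1]$, the following hold.*

*(a) $0\le\mathcal B\le1$, point masses have $\mathcal B=0$, and the map $y\mapsto r+\gamma y$ multiplies $\mathcal B$ by $\gamma$.*

*(b) A pool $\nu$ with mean $\mu$ has $V=\mathcal B(\mu)-\mathbb E\mathcal B(\nu)$. In particular, $\mathcal B$ is concave.*

*(c) If $\nu$ is the empirical law of $K$ independent draws from $\mu$, then $V\le\omega_K$.*

*(d) $\mathcal B(\mu)-\mathcal B(\mu')\le C\ell^2W_1(\mu,\mu')+C/N$.*

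*Proof.* (a) Predicting $G$ by $0$ or by $(W-\frac12)/\sigma$ bounds the integrand of (2) by $\min\{1,1/(4\sigma^2)\}$, whose integral is $1$. For a point mass, $W$ determines $G$. Observing $r+\gamma Y+\sigma G$ is equivalent to observing $Y+(\sigma/\gamma)G$, which gives the scaling.

(b) The variables $G-U$ and $U-e_\mu(W,\sigma)$ are orthogonal. Integrate the resulting Pythagorean identity over $\sigma$.

(c) Let $I(\sigma)=\mathbb E\operatorname{KL}(p^\nu_\sigma\|p^\mu_\sigma)$. We bound it through $\chi^2$, as in Goldfeld et al. (2020). By Jensen's inequality and independence,

$$I(\sigma)\le\log\mathbb E\int\frac{(p^\nu_\sigma)^2}{p^\mu_\sigma}\,dw=\log\Big(1+\frac{X(\sigma)}K\Big),\qquad X(\sigma)=\int\frac{\mathbb E\varphi_\sigma(w-Y)^2}{p^\mu_\sigma(w)}\,dw-1.$$

The last integrand is at most $\sup_{y\in[0,1]}\varphi_\sigma(w-y)$, so $X(\sigma)\le1/\sigma$. Also $1/p^\mu_\sigma(w)\le\mathbb E[1/\varphi_\sigma(w-Y')]$ for an independent $Y'\sim\mu$. For $\sigma\ge1$ this gives

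$$X(\sigma)\le\mathbb E\exp\big((Y-Y')^2/\sigma^2\big)-1\le2/\sigma^2.$$

Now $I(\sigma)$ is the entropy of $p^\mu_\sigma$ minus the expected entropy of $p^\nu_\sigma$. De Bruijn's identity gives $-\sigma I'(\sigma)=\mathbb EU^2-\mathbb Ee_\mu^2=\mathbb E\zeta^2$. Since $I(\infty)=0$, Tonelli's theorem yields

$$V=\int_0^\infty I(\sigma)\,d\sigma\le\int_0^1\log\Big(1+\frac1{K\sigma}\Big)d\sigma+\frac2K\le\omega_K.$$

(d) Fix $\sigma$, and let $g$ be $e_{\mu'}(\cdot,\sigma)$ clipped to $[-4\sqrt\ell,4\sqrt\ell]$. Define

$$L(y)=\int\Big(\frac{w-y}\sigma-g(w)\Big)^2\varphi_\sigma(w-y)\,dw.$$

Differentiation gives $|L'|\le C\ell/\sigma$. The integrand of $\mathcal B(\mu)$ is therefore at most

$$\int L\,d\mu\le\int L\,d\mu'+C\ell\,W_1(\mu,\mu')/\sigma.$$

By orthogonality and Jensen's inequality, $\int L\,d\mu'$ exceeds the integrand of $\mathcal B(\mu')$ by at most $\mathbb E(|G|-4\sqrt\ell)_+^2\le CN^{-2}$. Integrate over $\sigma\in[1/N,N]$. By the bound in (a), the remaining noise levels contribute at most $2/N$. ∎

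**Proof of Proposition 1.** Applying (b) and (c) conditionally on $\tau$ gives $\mathbb E[\mathcal B(\nu)\mid\tau]\ge\mathcal B(\mu_\tau)-\omega_K$. Concavity and (a) give

$$\mathbb E\mathcal B(\mu_\tau)\ge\gamma\sum_{c'}P(c,c')\,\mathcal B(\eta(c')).$$

Substituting both bounds into (b) proves (5). When $K=1$ the pool is a point mass, so $V_1(c;\eta^\pi)=\mathcal B(\eta^\pi(c))$. Averaging (5) over $\rho$ then proves (6). ∎

### B.2 Local Regularity of the Population Field

The population field of an arbitrary law is analytic, on a scale slightly below $\sigma$, wherever the bridge has nonnegligible mass.

**Lemma 2.** *Suppose that $m_0=m(w_0,\bar\sigma)\ge1/N$. Then $m$ and $e$ are holomorphic on the complex polydisc*

$$|w-w_0|\le8\bar\sigma/\ell,\qquad|\sigma-\bar\sigma|\le2\kappa\bar\sigma,$$

*where they satisfy $|m-m_0|\le m_0/2$ and $|e|\le C\sqrt\ell$.*

*Proof.* Put $z=(w_0-y)/\bar\sigma$ and $z'=(w-y)/\sigma$. Then

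$$m=\int\varphi(z')\,\mu(dy),\qquad me=\int z'\varphi(z')\,\mu(dy),$$

and both integrals are holomorphic for $\sigma\ne0$. On the polydisc, $|z'-z|\le3\kappa|z|+9/\ell$.

If $|z|\le4\sqrt\ell$, then $|z'^2-z^2|\le C/\sqrt\ell$. Thus $\varphi(z')=\varphi(z)(1+O(\ell^{-1/2}))$ and $|z'|\le5\sqrt\ell$.

If $|z|>4\sqrt\ell$, then $|z'-z|\le|z|/10$, so $\operatorname{Re}z'^2\ge0.8z^2$. Thus

$$\varphi(z)+(1+|z'|)\,|\varphi(z')|\le\exp(-z^2/4)\le N^{-4}.$$

Integrating the two cases gives $m=m_0(1+O(\ell^{-1/2}))+O(N^{-4})$ and $|me|\le C\sqrt\ell\,m_0+N^{-4}$. The claims follow because $m_0\ge1/N$ and $N\ge N_0$. ∎

### B.3 Rank Error Across One Band

**The fitted map.** The hat functions in step 3 of Algorithm 1 form a partition of unity. Suppose that $f$ is such a blend of polynomials, each bounded by $A$ on its window. Markov's inequality gives, almost everywhere,

$$|f|\le A,\qquad|\partial_wf|\le5\ell^3A/\sigma_k,\qquad|\partial_\sigma f|\le8\ell^2A/(\kappa\sigma_k). \tag{13}$$

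For $f=\widehat e_k$ we may take $A=\ell$. Its Lipschitz constant in $w$, multiplied by the band length $\kappa\sigma_k$, is then at most $5/\ell\le1/2$.

Every Euler step is therefore an increasing bijection of $\mathbb R$. Let $\Psi_k$ be the inverse of the composition of the Euler steps in band $k$. It carries level $\sigma_k$ to level $\sigma_{k+1}$, is $2$-Lipschitz, and moves each point by at most $\ell\kappa\sigma_k$.

Define the rank error and the local label variance by

$$\Delta_k(w)=F_{\sigma_{k+1}}(\Psi_k(w))-F_{\sigma_k}(w),\qquad v_k(w)=\mathbb E_k\big[\zeta^2\,\mathbf 1\{|W-w|\le3h_k\}\big].$$

Here $\mathbb E_k$ is expectation over one generic triple from band $k$.

**Lemma 3.** *For every $k$ and every deterministic $w_0\in\mathbb R$,*

$$|\mathbb E\Delta_k(w_0)|\lesssim\frac1N,\qquad\mathbb E\Delta_k(w_0)^2\lesssim\frac{v_k(w_0)}N+\frac1{N^2}.$$

*Proof.* Write $h=h_k$, $v=v_k(w_0)$, and $m_0=m(w_0,\sigma_k)$. We use the rectangles

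$$R_0=[w_0-h/2,\,w_0+h/2]\times S_k,\qquad R=[w_0-3h,\,w_0+3h]\times S_k.$$

**Rank identity.** Let $\widehat w(\sigma)$ solve $\widehat w'=\widehat e_k(\widehat w,\sigma)$ on $S_k$ with $\widehat w(\sigma_k)=w_0$. Its speed is at most $\ell$, so its graph stays in $R_0$.

By (13), each Euler step has local error $\widetilde O(\sigma_k/N^2)$, and errors grow by at most a factor $2$ across the band. The Euler scheme started at $\widehat w(\sigma_{k+1})$ thus ends within $\widetilde O(\sigma_k/N)$ of $w_0$. Since $\Psi_k$ is $2$-Lipschitz, $|\Psi_k(w_0)-\widehat w(\sigma_{k+1})|\lesssim\sigma_k/N$.

Now differentiate $F_\sigma(\widehat w(\sigma))$ using (11), and recall that $p_\sigma\le1/\sigma_k$. This gives

$$\Delta_k(w_0)=\int_{S_k}p_\sigma(\widehat w(\sigma))\,(\widehat e_k-e)(\widehat w(\sigma),\sigma)\,d\sigma+\widetilde O(1/N). \tag{14}$$

The bound on the remainder is deterministic.

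**Small local mass.** Suppose that $m_0<\ell^7/N$. Then $m\le2\ell^7/N$ on $R_0$. Otherwise Lemma 2, centered at a violating point, would give $m_0>\ell^7/N$. By (12), the integral in (14) is at most

$$\sup_{R_0}\,m\big(\ell+2\sqrt{\log(1/m)}\big)\lesssim1/N$$

in absolute value. Both claims follow in this case.

**Polynomial approximation.** From now on assume that $m_0\ge\ell^7/N$. Let $q^\star$ be the Taylor polynomial of $e$ at $(w_0,\sigma_k)$, of degree $D$ in each variable. The rectangle $R$ lies in the polydisc with half the radii of Lemma 2. Cauchy's estimates give

$$\sup_R|e-q^\star|\le C\sqrt\ell\,2^{-D}\le1/N,\qquad\sup_R|q^\star|\le\ell/2. \tag{15}$$

Lemma 2 also gives $m_0/2\le m\le2m_0$ on $R$. Together with (12), this implies $v\lesssim m_0$.

**Least squares on one window.** At most three windows contribute to $\widehat e_k$ on $R_0$, and they all lie in $R$. Fix one of them, $Q$, with fitted polynomial $q$. We use the Gram-matrix argument of Cohen et al. (2013).

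The density of $(W,\sigma)$ is $m/(\sigma\kappa\sigma_k)$. Its restriction to $Q$ dominates $m_0/(2\ell)$ times the uniform probability law on $Q$. Let $\psi$ be the vector of a polynomial basis that is orthonormal for $\mathbb E_k[fg\mathbf 1_Q]$, extended by zero outside $Q$. The Legendre bound gives

$$|\psi|^2\le\Lambda:=2\ell(D+1)^4/m_0.$$

Let $x_1,\dots,x_N$ be the design points $(W,\sigma)$ of the band, and put $\Gamma=N^{-1}\sum_i\psi(x_i)\psi(x_i)^\top$. Since $N/\Lambda\ge\ell^2/C$, the event $\mathcal E=\{\Gamma\succeq I/2\}$ fails with probability at most $N^{-3}$.

On $\mathcal E$, the least-squares solution is unique and satisfies

$$q^{\rm LS}-q^\star=\psi^\top\Gamma^{-1}(T_1+T_2),$$

where

$$T_1=\frac1N\sum_i\psi(x_i)\zeta_i,\qquad T_2=\frac1N\sum_i\psi(x_i)(e-q^\star)(x_i).$$

The vector $T_1$ has mean zero given the design, and $\mathbb E|T_1|^2\le\Lambda v/N$. Jensen's inequality and (15) give $\mathbb E|T_2|^2\le(D+1)^2/N^2$.

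Put $\delta=\sup_Q|q^{\rm LS}-q^\star|$, so that $\delta\le2\sqrt\Lambda\,|T_1+T_2|$ on $\mathcal E$. Both $\mathcal E$ and $\Gamma$ depend only on the design. Hence

$$\mathbb E[\delta^2\mathbf 1_{\mathcal E}]\lesssim\frac v{Nm_0^2}+\frac1{N^2m_0}\lesssim\frac1{Nm_0},\qquad\sup_Q\big|\mathbb E[(q^{\rm LS}-q^\star)\mathbf 1_{\mathcal E}]\big|\le2\sqrt\Lambda\,\mathbb E|T_2|\lesssim\frac1{Nm_0}.$$

If the fit is reset on $\mathcal E$, then $\delta\ge\ell/2\ge\sup_Q|q^\star|$. So on $\mathcal E$ we always have

$$\sup_Q|q-q^\star|\le\delta,\qquad\sup_Q|q-q^{\rm LS}|\le2\delta\,\mathbf 1\{\delta\ge\ell/2\}\le\delta^2.$$

Off $\mathcal E$ we have $\sup_Q|q-q^\star|\le2\ell$.

Let $A$ be the largest value of $\sup_Q|q-q^\star|$ among the contributing windows, and let $f=\widehat e_k-q^\star$. On $R_0$, the function $f$ is the blend of the polynomials $q-q^\star$. The preceding bounds give

$$\mathbb EA^2\lesssim\frac v{Nm_0^2}+\frac1{N^2m_0}\lesssim\frac1{Nm_0},\qquad\sup_{R_0}|\mathbb Ef|\lesssim\frac1{Nm_0}. \tag{16}$$

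**Second moment.** On $R_0$ we have $p_\sigma\le2m_0/\sigma_k$ and $|f|\le A$. Equations (14) and (15) give $|\Delta_k(w_0)|\lesssim m_0A+1/N$. Squaring and applying (16) proves the second claim.

**Bias.** The path $\widehat w$ depends on the labels, so we compare it with a deterministic path. Let $w^\star(\sigma)$ solve $(w^\star)'=q^\star(w^\star,\sigma)$ with $w^\star(\sigma_k)=w_0$. Its graph also stays in $R_0$, and

$$(\widehat w-w^\star)'=\big[\widehat e_k(\widehat w,\sigma)-\widehat e_k(w^\star,\sigma)\big]+f(w^\star,\sigma).$$

Grönwall's inequality on this single band gives $|\widehat w-w^\star|\le2\kappa\sigma_kA$.

By (11), (13), and Lemma 2, the product $p_\sigma f$ is Lipschitz in $w$ on $R_0$ with constant $\widetilde O(m_0A/\sigma_k^2)$. Equation (14) therefore becomes

$$\Delta_k(w_0)=\int_{S_k}p_\sigma(w^\star(\sigma))\,f(w^\star(\sigma),\sigma)\,d\sigma+\widetilde O\big(m_0A^2+1/N\big).$$

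Only $f$ is random in this integral. By (16), both terms have expectation $\widetilde O(1/N)$, which proves the first claim. ∎

### B.4 One-Step Error and Bias

**Proof of Theorem 1.** Fix $y\in[0,1)$ and run the sampler backward, setting $w_0=y$ and $w_{k+1}=\Psi_k(w_k)$. All these maps are increasing, so the distribution function of $\widehat\mu$ is $\widehat F(y)=\Phi(w_M/\sigma_M)$.

Because $\mu$ is supported on $[0,1]$, we have $|\Phi(w/\sigma_M)-F_{\sigma_M}(w)|\le1/N$ for every $w$. Telescoping gives

$$\Big|\widehat F(y)-F_{\sigma_0}(y)-\sum_{k<M}\Delta_k(w_k)\Big|\le\frac1N. \tag{17}$$

If $F$ is the distribution function of $\mu$, then

$$\int_0^1(F_{\sigma_0}-F)^2dy\le\int_{\mathbb R}|F_{\sigma_0}-F|\,dy\le\sigma_0=N^{-2}. \tag{18}$$

The point $w_k$ depends only on the labels of bands below $k$. It is independent of the random function $\Delta_k$, so Lemma 3 applies conditionally on $w_k$. In particular, $|\mathbb E\Delta_k(w_k)|\lesssim1/N$. Since $M\le4\ell^6$, equations (17) and (18) prove the bias bound.

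For the second moment, note that $|w_k-y|\le\ell\sigma_k$ and $3h_k\le\sigma_k$. For every realization of the labels,

$$v_k(w_k)\le\mathbb E_k\big[\zeta^2\,\mathbf 1\{|W-y|\le2\ell\sigma_k\}\big].$$

Integrate this over $y$, and recall that $\sigma$ is uniform on a band of length $\kappa\sigma_k$. We obtain

$$\sum_{k<M}\int_0^1\mathbb Ev_k(w_k)\,dy\le\sum_{k<M}4\ell\sigma_k\,\mathbb E_k\zeta^2\le\frac{4\ell}\kappa V.$$

Finally, use $(\sum_k\Delta_k)^2\le M\sum_k\Delta_k^2$ in (17), and apply Lemma 3 and (18). This proves the first bound in (7). ∎

### B.5 Propagation Through the Bellman Recursion

**Proof of Theorem 2.** Let $\mathcal F_j$ be the history through round $j$. Put $\mu_j=\mathcal T\eta_{j-1}$, and define vectors indexed by state–action pairs:

$$\bar V_j(c)=\mathbb EV_K(c;\eta_{j-1}),\qquad B_j(c)=\mathbb E\mathcal B(\eta_j(c)).$$

**Discounted label variance.** Apply Theorem 1 conditionally on $\mathcal F_{j-1}$. With Lemma 1(d) and Jensen's inequality, it gives

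$$\mathbb E\mathcal B(\mu_j(c))-B_j(c)\le C\ell^C\Big(\sqrt{\bar V_j(c)/N}+1/N\Big)\le\tfrac12\bar V_j(c)+\widetilde O(1/N).$$

Combining this with (5) yields the entrywise inequality

$$\tfrac12\bar V_j\le B_j-\gamma PB_{j-1}+\omega_K+\widetilde O(1/N).$$

Multiply by the nonnegative matrix $(\gamma P)^{J-j}$ and sum over $j$. The terms involving $B_j$ telescope to $B_J-(\gamma P)^JB_0\le1$. Hence

$$\sum_{j=1}^J(\gamma P)^{J-j}\bar V_j\lesssim1+H\omega_K+H/N. \tag{19}$$

**Error decomposition.** Write $\eta_j-\mu_j=\xi_j+\lambda_j$, where $\xi_j=\eta_j-\mathbb E[\eta_j\mid\mathcal F_{j-1}]$. Theorem 1 gives

$$\mathbb E\|\xi_j(c)\|^2\lesssim\bar V_j(c)/N+N^{-2},\qquad\|\lambda_j(c)\|\lesssim1/N\quad\text{almost surely}.$$

By linearity,

$$\eta_J-\eta^\pi=\mathcal T^J(\eta_0-\eta^\pi)+\sum_j\mathcal T^{J-j}\lambda_j+\sum_j\mathcal T^{J-j}\xi_j.$$

By (1), at every pair the first term has norm at most $\gamma^{J/2}$. The second has norm $\widetilde O(H/N)$, because $\sum_{i\ge0}\gamma^{i/2}\le2H$.

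The summands of the third term are martingale differences in a Hilbert space, and are therefore orthogonal. Equations (1) and (19) give

$$\mathbb E\Big\|\sum_j(\mathcal T^{J-j}\xi_j)(c)\Big\|^2\le\sum_j\sum_{c'}(\gamma P)^{J-j}(c,c')\,\mathbb E\|\xi_j(c')\|^2\lesssim\frac{1+H\omega_K}N+\frac H{N^2}.$$

This proves (8).

**Choice of parameters.** Considering $K\le H$ and $K>H$ separately shows that $1+H\omega_K\le C(1+H/K)\log(2H)$. For a sufficiently large absolute constant $C_1$, take

$$J=\Big\lceil2H\log\frac{2H}\varepsilon\Big\rceil,\qquad N=\Big\lceil C_1\frac{H^2}{\varepsilon^2}\Big(1+\frac HK\Big)\log^{C_1}\frac{8H}\varepsilon\Big\rceil.$$

Since $\varepsilon\le1$, the right side of (8) is at most $\varepsilon/H$, and $n=JMN$ satisfies (9). With the same $N$, the bias in (7) is at most $\varepsilon/H^2$. The learner is thus calibrated at the level required in Corollary 1. ∎

### B.6 Lower Bound for Endpoint Learners

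Small bias forces variance in each fit, an idea developed in general by Derumigny and Schmidt-Hieber (2023). That variance accumulates over rounds, as it does when a generative model is retrained on its own samples (Shumailov et al., 2024). The additional step is to show that an accurate critic must have retained its spread over the last order-$H$ backups.

**Proof of Theorem 3.** Put $\delta=\varepsilon/H\le10^{-3}$ and $\beta=\delta/H$. Let $p=1-\theta/H$ be the continuation probability, and let $g=1-p\gamma\in[1/H,3/H]$.

**The instance.** The return is $1-\gamma^T$, where $\Pr(T=i)=(1-p)p^i$ for $i\ge0$. Summing geometric series gives its mean and variance:

$$\bar z(\theta)=1-\frac\theta{1+\gamma\theta},\qquad\operatorname{Var}\eta^\pi=\frac{p\,\theta}{(1+\gamma+\gamma^2\theta)(1+\gamma\theta)^2}.$$

Thus $|\bar z'|\ge1/9$ on $[1,2]$ and $\bar z(1)-\bar z(2)\ge1/6$. Also $\operatorname{Var}\eta^\pi\ge1/20$ for $\theta\in\{1,2\}$.

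Let $z_j=\operatorname{mean}\eta_j$ and $u_j=\mathbb E\operatorname{Var}\eta_j$. Choose $\theta\in\{1,2\}$ with $|\bar z(\theta)-z_0|\ge1/12$.

**The final rounds retain their spread.** The obvious coupling gives $W_1(\mathcal T\eta,\eta)\le(1-p)+1/H\le3/H$ for every $\eta$. By calibration,

$$W_1\big(\mathbb E[\eta_j\mid\mathcal F_{j-1}],\eta_{j-1}\big)\le4\alpha_j/H. \tag{20}$$

It follows that $1/12-\delta\le|\mathbb Ez_J-z_0|\le4\sum_j\alpha_j/H$, so $\sum_j\alpha_j\ge H/50$.

The formula $\operatorname{Var}\eta=\min_{a\in[0,1]}\int(z-a)^2\eta(dz)$ shows that the variance is concave in $\eta$ and $2$-Lipschitz in $W_1$. By (20) and the first hypothesis of the theorem,

$$u_j\le u_{j-1}+8\alpha_j/H,\qquad u_J\ge0.048.$$

Let $j_0$ be the largest index with $\sum_{j\ge j_0}\alpha_j\ge H/400$. This sum is at most $H/400+1\le0.0035H$. Therefore

$$u_{j-1}\ge1/50\qquad\text{for all }j\ge j_0. \tag{21}$$

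**Each fit adds variance.** Decompose

$$\operatorname{mean}\widehat\mu_j=p(1/H+\gamma z_{j-1})+b_j+\xi_j,$$

where $b_j$ is $\mathcal F_{j-1}$-measurable, $|b_j|\le\beta$, and $\mathbb E[\xi_j\mid\mathcal F_{j-1}]=0$.

Fix the history, and let $v=\operatorname{Var}\eta_{j-1}\le1/4$ and $a=(N_jK)^{-1/2}$. Consider the probability law

$$\eta'(dz)=\big(1+a(z-z_{j-1})\big)\,\eta_{j-1}(dz).$$

It satisfies $\chi^2(\eta'\|\eta_{j-1})=a^2v$, and the mean of $\mathcal T\eta'$ exceeds that of $\mathcal T\eta_{j-1}$ by $p\gamma av$.

The data of round $j$ are a function of the transitions and of $N_jK$ independent draws from the critic. The $\chi^2$ divergence between the two laws of the data is therefore at most

$$(1+a^2v)^{N_jK}-1\le\exp(1/4)-1<1.$$

The fitting rule is calibrated under both laws. The Chapman–Robbins inequality shows that the conditional standard deviation of $\xi_j$ is at least $p\gamma av-2\beta$. Averaging over the history gives

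$$(\mathbb E\xi_j^2)^{1/2}+2\beta\ge\frac{p\gamma\,u_{j-1}}{\sqrt{N_jK}}. \tag{22}$$

**The variances accumulate.** Define the deterministic weights $\rho_j=\alpha_j\prod_{i>j}(1-g\alpha_i)$. Their sum telescopes and is at most $1/g\le H$. Unrolling the recursion for the mean gives

$$z_J-\bar z=(z_0-\bar z)\prod_i(1-g\alpha_i)+\sum_j\rho_jb_j+\sum_j\rho_j\xi_j.$$

The first term is deterministic, and the second is bounded by $\beta H=\delta$. The standard deviation of $z_J$ is at most $\delta$. Orthogonality of the $\xi_j$ now yields $(\sum_j\rho_j^2\,\mathbb E\xi_j^2)^{1/2}\le2\delta$.

Multiply (22) by $\rho_j\sqrt{N_jK}$, sum over $j$, and apply the Cauchy–Schwarz inequality:

$$p\gamma\sum_j\rho_ju_{j-1}\le\sqrt{nK}\,(2\delta+2\beta H)=4\delta\sqrt{nK}.$$

For $j\ge j_0$ we have $g\sum_{i>j}\alpha_i\le3/400$, so $\rho_j\ge\alpha_j/2$. By (21), $\sum_j\rho_ju_{j-1}\ge H/40000$. Hence

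$$n\ge\frac{c_0H^2}{K\delta^2}=\frac{c_0H^4}{K\varepsilon^2}. \tag{23}$$

**Transition noise.** The remaining term is the classical two-point bound of Azar et al. (2013). The parameters $\theta=1$ and $\theta=1+36\delta$ have mean returns at least $4\delta$ apart. By Chebyshev's inequality, thresholding $z_J$ at the midpoint distinguishes them with error probability at most $1/4$ under each.

The learner's output depends on $\theta$ only through its $n$ transitions. Pinsker's inequality thus requires Kullback–Leibler divergence at least $1/2$ between the two laws of those transitions. Each transition contributes at most

$$\frac{(36\delta/H)^2}{H^{-1}(1-H^{-1})}\le\frac{C\delta^2}H.$$

It follows that $n\ge c_0H/\delta^2=c_0H^3/\varepsilon^2$. Averaging this bound with (23) proves the theorem. ∎

Corollary 1 follows from Theorem 3 and the choice of parameters in Appendix B.5.
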